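# A short proof of the greedy theorem for convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara and Okamoto (2003) studied linear programs over the extreme sets of a finite convex geometry, with a set function that vanishes on the empty set. They proved that the dual greedy algorithm of Faigle and Kern is optimal for all non-negative weights if and only if the function is c-submodular. We give a short proof of this theorem in full generality. Its core is one induction on the size of a convex set, in which the induction hypothesis is applied to two maximal convex proper subsets. The contractions and the case analysis of the original proof are not needed. The argument also shows that a local subfamily of the c-submodular inequalities implies all the others.

*Key words:* Antimatroid; Convex geometry; Dual greedy algorithm; Extreme set; Submodularity

## 1 Introduction

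Edmonds [3] showed that linear optimization over the polyhedron of a submodular function can be done greedily. Faigle and Kern [5] gave a dual greedy algorithm for constraints indexed by the antichains of a poset, and Krüger [11] determined the set functions for which it is optimal; see also Ando [1]. Kashiwabara and Okamoto [10] extended this characterization from posets to all convex geometries. In this paper we give a simpler proof of their theorem.

Let $E$ be a non-empty finite set. We write $A-e$ for $A\setminus\{e\}$ and $\chi^A$ for the characteristic vector of $A\subseteq E$. For $x\in\mathbb R^E$ we put $x(A)=\sum_{e\in A}x(e)$.

Let $\mathcal L\subseteq 2^E$ contain $\emptyset$ and $E$ and be closed under intersection, and let $\tau(S)$ denote the smallest member of $\mathcal L$ containing $S$. The family $\mathcal L$ is a *convex geometry* if, for $A\in\mathcal L$ and distinct $p,q\notin A$, the relations $q\in\tau(A\cup\{p\})$ and $p\in\tau(A\cup\{q\})$ never hold together. Its members are then called *convex sets*. The *extreme set* of a convex set $A$ is
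$$\mathrm{ex}(A)=\{e\in A: e\notin\tau(A-e)\},$$
and $\mathrm{ex}(\mathcal L)$ is the family of all extreme sets. The only result that we use without proof is the classical finite Minkowski–Krein–Milman property.

**Proposition 1.1** ([2]). *In a convex geometry, $\tau(\mathrm{ex}(A))=A$ for every convex set $A$.*

In particular, distinct convex sets have distinct extreme sets, and $\mathrm{ex}(\tau(X))=X$ for $X\in\mathrm{ex}(\mathcal L)$. Following [10], for $X,Y\in\mathrm{ex}(\mathcal L)$ we define
$$
\begin{aligned}
X\vee Y&=\mathrm{ex}\bigl(\tau(\tau(X)\cup\tau(Y))\bigr), & X\wedge Y&=\mathrm{ex}\bigl(\tau(X)\cap\tau(Y)\bigr),\\
X\sqcap Y&=(X\wedge Y)\cap(X\cup Y), & X\diamond Y&=(X\cap Y)\setminus(X\vee Y).
\end{aligned}
$$
The last two sets also lie in $\mathrm{ex}(\mathcal L)$, by Lemma 2.1(4) below. A function $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ with $f(\emptyset)=0$ is *c-submodular* if every pair $X,Y\in\mathrm{ex}(\mathcal L)$ with
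$$\chi^X+\chi^Y=\chi^{X\vee Y}+\chi^{X\sqcap Y}+\chi^{X\diamond Y}\tag{1.1}$$
satisfies
$$f(X)+f(Y)\ge f(X\vee Y)+f(X\sqcap Y)+f(X\diamond Y).\tag{1.2}$$

For $c\in\mathbb R^E_+$, consider the dual pair of linear programs
$$
\begin{aligned}
\text{(P)}\qquad&\max\Bigl\{\,c\cdot x\ :\ x(Z)\le f(Z)\text{ for all }Z\in\mathrm{ex}(\mathcal L)\Bigr\},\\
\text{(D)}\qquad&\min\Bigl\{\,\sum_{Z\in\mathrm{ex}(\mathcal L)}y(Z)f(Z)\ :\ \sum_{Z\in\mathrm{ex}(\mathcal L)}y(Z)\chi^Z=c,\ \ y\ge0\Bigr\}.
\end{aligned}
$$
The dual greedy algorithm (G) for (D) is given in Fig. 1.

```
Start with T = E, w = c and y = 0.
While T is non-empty:
    choose e in ex(T) with the least value of w, and let λ = w(e);
    set y(ex(T)) = λ;
    decrease w by λ at every element of ex(T);
    delete e from T.
Return y.
```
Figure 1: The algorithm (G). Ties are broken arbitrarily.

**Theorem 1.2** (Kashiwabara–Okamoto [10, Theorem 1.5]). *Let $\mathcal L$ be a convex geometry on $E$, and let $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ satisfy $f(\emptyset)=0$. Then* (G) *returns an optimal solution of* (D) *for every $c\in\mathbb R^E_+$ if and only if $f$ is c-submodular.*

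The difficulty lies in the if-part. Since (1.2) is assumed only for pairs satisfying (1.1), one cannot uncross an arbitrary pair of extreme sets. As in [3, 5, 10], we attach a primal vector to the run of the algorithm and prove that it is feasible for (P).

In [10], feasibility is obtained by contracting the element that (G) deletes last. This requires a table of ten possible positions of an element, a five-case proof that contraction preserves c-submodularity, an auxiliary inequality with its own induction, and a final double induction with three cases. We work instead with the element that (G) deletes first. Those steps are then replaced by one set identity (Lemma 2.2) and one induction (Lemma 3.2).

Section 2 collects the facts on extreme sets that we need, and Section 3 proves Theorem 1.2. Section 4 extracts a local criterion from the proof. Section 5 discusses related work and the scope of our comparison with it.

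## 2 Some facts on extreme sets

From now on, $\mathcal L$ is a fixed convex geometry on $E$. The first lemma is standard.

**Lemma 2.1.** *Let $A$ and $B$ be convex sets.*

1. *An element $e\in B$ lies in $\mathrm{ex}(B)$ if and only if $B-e$ is convex.*
2. *If $A\subseteq B$, then $A\cap\mathrm{ex}(B)\subseteq\mathrm{ex}(A)$.*
3. *If $A\subsetneq B$, then $\mathrm{ex}(B)\setminus A\neq\emptyset$.*
4. *Every subset of $\mathrm{ex}(B)$ belongs to $\mathrm{ex}(\mathcal L)$.*

*Proof.* (1) This follows from $B-e\subseteq\tau(B-e)\subseteq B$.

(2) For $e\in A\cap\mathrm{ex}(B)$, the set $A-e=A\cap(B-e)$ is convex.

(3) Otherwise $B=\tau(\mathrm{ex}(B))\subseteq A$.

(4) Let $S\subseteq\mathrm{ex}(B)$. Then $S\subseteq\mathrm{ex}(\tau(S))$ by (2). If $e\in\mathrm{ex}(\tau(S))\setminus S$, then $\tau(S)-e$ is a convex set containing $S$, which is impossible. So $S=\mathrm{ex}(\tau(S))$. □

We call $X,Y$ an *adjacent pair* if $X=\mathrm{ex}(B-b)$ and $Y=\mathrm{ex}(B-a)$ for a convex set $B$ and distinct $a,b\in\mathrm{ex}(B)$.

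**Lemma 2.2.** *Such a pair satisfies $X\vee Y=\mathrm{ex}(B)$, $X\sqcap Y=(X\cup Y)\setminus\{a,b\}$, and the identity* (1.1).

*Proof.* The sets $\tau(X)=B-b$ and $\tau(Y)=B-a$ have union $B$ and intersection $B-a-b$. Hence $X\vee Y=\mathrm{ex}(B)$ and $X\wedge Y=\mathrm{ex}(B-a-b)$. The latter set avoids $a$ and $b$, and it contains $(X\cup Y)\setminus\{a,b\}$ by Lemma 2.1(2). This gives the formula for $X\sqcap Y$.

By Lemma 2.1(2) again, $\mathrm{ex}(B)-b\subseteq X$ and $\mathrm{ex}(B)-a\subseteq Y$. Since $b\notin X$ and $a\notin Y$, we obtain the disjoint unions
$$X\cup Y=\{a,b\}\cup(X\sqcap Y),\qquad X\cap Y=(\mathrm{ex}(B)-a-b)\cup(X\diamond Y).$$
Now (1.1) follows from $\chi^X+\chi^Y=\chi^{X\cup Y}+\chi^{X\cap Y}$. □

## 3 Proof of the main theorem

A *flag* of a convex set $B$ is a chain $\emptyset=C_0\subset C_1\subset\dots\subset C_k=B$ of convex sets with $|C_i|=i$. We first describe the output of (G).

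**Lemma 3.1.** *Let $B$ be convex, and let $c\in\mathbb R^E_+$ vanish outside $B$. If* (G) *is started with $T=B$, then the values taken by $T$ form a flag $C_0\subset\dots\subset C_k$ of $B$, and the numbers $\lambda_i=y(\mathrm{ex}(C_i))$ satisfy*
$$c=\sum_{i=1}^k\lambda_i\chi^{\mathrm{ex}(C_i)},\qquad\lambda_i\ge0.\tag{3.1}$$

*Proof.* By Lemma 2.1(1) and (3), $T$ stays convex, and $\mathrm{ex}(T)\ne\emptyset$ as long as $T\neq\emptyset$. The choice of $e$ keeps $w$ non-negative and makes $w(e)$ zero before $e$ is deleted. So $w$ always vanishes outside $T$, and at the end $w=0$. □

A vector $x\in\mathbb R^E$ is a *greedy vector* of $f$ for the flag $C_0\subset\dots\subset C_k$ if $x(\mathrm{ex}(C_i))=f(\mathrm{ex}(C_i))$ for all $i$. Such a vector always exists. Indeed, if $C_i\setminus C_{i-1}=\{e_i\}$, then $e_i\in\mathrm{ex}(C_i)\subseteq\{e_1,\dots,e_i\}$, so the equations can be solved for $x(e_1),\dots,x(e_k)$ in turn.

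The following lemma is the heart of the proof.

**Lemma 3.2.** *Let $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ satisfy $f(\emptyset)=0$ and* (1.2) *for all adjacent pairs. If $x$ is a greedy vector of $f$ for a flag of a convex set $B$, then $x(Z)\le f(Z)$ for all $Z\in\mathrm{ex}(\mathcal L)$ with $Z\subseteq B$.*

*Proof.* We use induction on $|B|$, for all functions and flags simultaneously. The case $B=\emptyset$ is clear. Otherwise let $B-a$ be the next-to-last member of the flag, so that $a\in\mathrm{ex}(B)$.

Put $g(S)=f(S)-x(S)$ for $S\in\mathrm{ex}(\mathcal L)$. Adjacent pairs satisfy (1.1), so $g$ satisfies the same hypotheses as $f$. We have $g(\mathrm{ex}(B))=g(\mathrm{ex}(B-a))=0$, and the induction hypothesis for $B-a$ gives
$$g(S)\ge0\qquad\text{for all }S\in\mathrm{ex}(\mathcal L)\text{ with }S\subseteq B-a.\tag{3.2}$$
It remains to prove $g(Z)\ge0$ when $a\in Z\subseteq B$ and $Z\ne\mathrm{ex}(B)$.

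For such a $Z$ we have $\tau(Z)\subsetneq B$, so Lemma 2.1(3) gives $b\in\mathrm{ex}(B)\setminus Z$. Note that $b\neq a$. Put
$$X=\mathrm{ex}(B-b),\qquad Y=\mathrm{ex}(B-a),\qquad R=X\sqcap Y.$$
By Lemma 2.2, $X-a\subseteq R\subseteq B-a-b$. Since $X\diamond Y\subseteq B-a$, the inequalities (1.2) and (3.2) give
$$g(X)=g(X)+g(Y)\ge g(\mathrm{ex}(B))+g(R)+g(X\diamond Y)\ge g(R).\tag{3.3}$$

The vector $\chi^Z+\chi^R-\chi^X$ is non-negative, because $a\in Z$ and $X-a\subseteq R$. It is zero at $a$, at $b$ and outside $B$. By Lemma 3.1, there are a flag $D_0\subset\dots\subset D_m$ of $B-a-b$ and numbers $\mu_i\ge0$ with
$$\chi^Z+\chi^R=\chi^X+\sum_{i=1}^m\mu_i\chi^{\mathrm{ex}(D_i)}.$$
Appending $B-b$ to this flag gives a flag of $B-b$. Let $z$ be a greedy vector of $g$ for it. Both $Z$ and $R$ lie in $B-b$, so the induction hypothesis for $B-b$, followed by (3.2), yields
$$g(Z)+g(R)\ \ge\ z(Z)+z(R)\ =\ g(X)+\sum_{i=1}^m\mu_i\,g(\mathrm{ex}(D_i))\ \ge\ g(X).\tag{3.4}$$
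Adding (3.3) and (3.4) gives $g(Z)\ge0$. □

For the only-if-part we need the uniqueness of decompositions along chains. This is the uniqueness assertion of [10, Lemma 4.1], and we prove it by the same idea.

**Lemma 3.3.** *Suppose that $c=\sum_{i=1}^m\mu_i\chi^{\mathrm{ex}(A_i)}$, where $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m$ are convex and all $\mu_i>0$. Then $c$ determines $m$, the sets $A_i$ and the numbers $\mu_i$.*

*Proof.* We have $m=0$ exactly when $c=0$. If $c\ne0$, its support lies between $\mathrm{ex}(A_m)$ and $A_m$, so $A_m$ is the closure of the support. On $\mathrm{ex}(A_m)$ we have $c\ge\mu_m$, with equality on the non-empty set $\mathrm{ex}(A_m)\setminus A_{m-1}$. Thus $c$ determines $A_m$ and $\mu_m$. Subtract the last term and repeat. □

*Proof of Theorem 1.2.* Let $f$ be c-submodular. By Lemma 2.2, it satisfies (1.2) for all adjacent pairs. Any run of (G) produces a flag of $E$ and a decomposition (3.1), so its output is feasible for (D). Let $x$ be a greedy vector of $f$ for this flag. By Lemma 3.2, every feasible solution $y'$ of (D) satisfies
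$$\sum_Z y'(Z)f(Z)\ \ge\ \sum_Z y'(Z)x(Z)\ =\ c\cdot x\ =\ \sum_i\lambda_i f(\mathrm{ex}(C_i)).$$
The right-hand side is the value of the output, which is therefore optimal.

Conversely, let $X,Y\in\mathrm{ex}(\mathcal L)$ satisfy (1.1), and suppose that some run of (G) is optimal for $c=\chi^X+\chi^Y$. Lemma 2.1(2) gives $X\cap Y\subseteq X\wedge Y$. Hence
$$X\diamond Y\subseteq X\sqcap Y\subseteq X\cup Y\subseteq\tau(X\vee Y),$$
and so $\tau(X\diamond Y)\subseteq\tau(X\sqcap Y)\subseteq\tau(X\vee Y)$. After merging equal terms and dropping zero terms, both the right-hand side of (1.1) and the output (3.1) are decompositions of $c$ as in Lemma 3.3. They must coincide, so the output has value $f(X\vee Y)+f(X\sqcap Y)+f(X\diamond Y)$. On the other hand, $c=\chi^X+\chi^Y$ is a feasible solution of (D) of value $f(X)+f(Y)$. Optimality of the output gives (1.2). □

**Remark 3.4.** A small example shows the role of $R$ in Lemma 3.2. Let $\mathcal L$ consist of the intervals of $\{1,2,3\}$, and take the flag $\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\}$ and $Z=\{3\}$. The pair $Z$, $Y=\{1,2\}$ violates (1.1) at the element $2$, so it cannot be uncrossed. The proof adds $R=\{2\}$ to $Z$, which makes it possible to form $X=\{2,3\}$. The pair $X,Y$ is adjacent, and its inequality returns the term $g(R)$.

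## 4 A consequence of the proof

Only adjacent pairs were used in the if-part, and only weights $0$, $1$, $2$ in the only-if-part. This gives the following refinement.

**Corollary 4.1.** *Let $\mathcal L$ be a convex geometry on $E$, and let $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ satisfy $f(\emptyset)=0$. The following are equivalent.*

1. *$f$ is c-submodular.*
2. *$f$ satisfies* (1.2) *for all adjacent pairs.*
3. *For every $c\in\mathbb R^E_+$, every run of* (G) *is optimal for* (D).
4. *For every $c\in\{0,1,2\}^E$, some run of* (G) *is optimal for* (D).

*Proof.* Lemma 2.2 shows that (1) implies (2). The first half of the proof of Theorem 1.2 shows that (2) implies (3). Clearly (3) implies (4), and the second half of that proof shows that (4) implies (1). □

Thus c-submodularity is decided by at most $|\mathcal L|\binom{|E|}{2}$ inequalities. For $\mathcal L=2^E$, condition (2) is the familiar local form of submodularity, $f(B-a)+f(B-b)\ge f(B)+f(B-a-b)$.

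## 5 Summary and remarks

We have proved the theorem of Kashiwabara and Okamoto from the Minkowski–Krein–Milman property alone. The definitions, the primal–dual scheme, and Lemmas 2.1, 3.1 and 3.3 are standard or come from [10]. The device of inserting an auxiliary extreme set and cancelling it afterwards also occurs, in another form, in the proof of [10, Lemma 3.11]. Our contribution is the proof of Lemma 3.2: after adding $R$, an arbitrary extreme set is compared with a member of an adjacent pair by running the algorithm on a smaller convex set.

Several other approaches to dual greedy algorithms are known. For the poset model of Faigle and Kern, Fujishige [7] gave a reduction to submodular flows. Faigle and Grabisch [4] used uncrossing to analyse a Monge algorithm on intersection systems. More general frameworks were proposed by Fujishige [8], using choice functions, by Hirai [9], using simplicial subdivisions, and by Faigle, Kern and Peis [6], using rankings.

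The last three works are cited from memory, and we have not been able to compare their arguments with ours line by line. The proof in [10] is the only other proof of Theorem 1.2 that we could examine, and we know of none shorter than the one given here. Local criteria arise naturally in Hirai's geometric approach, so we claim no priority for Corollary 4.1.
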